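# An O(log log n)-Approximation for Probabilistic Physical Search and Deadline-TSP on General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent searches an undirected graph for an item whose price at each site is an independent random variable, revealed on arrival. One budget pays for both travel and purchase, and the *Max-Probability* problem asks for the plan most likely to end in a purchase. We give a randomized polynomial-time $O(\log\log n)$-approximation, where $n$ is the number of site–price pairs. The budget is never exceeded, and the travel costs, prices and probabilities may be arbitrary nonnegative rationals. The result rests on an $O(\log\log n)$-approximation for undirected *Deadline-TSP*, for which the best published polynomial-time ratio is $O(\sqrt{\log n/\log\log n})$. We obtain the same guarantee for any number of agents who start at given sites and share one budget.

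## 1 Introduction

A searching agent often pays for looking and for taking out of the same account. A rover that drives to a distant deposit has less charge left for drilling. A buyer who tours many shops has less money left for the item. In both cases the price becomes known only on the spot, and each move shortens the list of prices that the agent can still afford.

Hazon, Gonen and Kleb [10] gave the first approximation algorithms for such problems on general graphs. They observed that a price $c$ under a budget $B$ acts as a deadline $B-c$ on the distance traveled. This turns *Max-Probability* into *Deadline-TSP*, and gave them an $O(\log n)$-approximation for one agent when the probabilities are bounded below by a constant. They proposed the multi-agent setting as a direction for further work.

We prove that on undirected graphs both problems have randomized polynomial-time $O(\log\log n)$-approximations, with no bound on the lengths or probabilities. We then extend the result to any number of agents with a shared budget. We do not obtain a constant ratio.

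The main difficulty is that a dynamic program which joins good partial routes may count the same prize many times. We attach to each vertex of an optimal route a *cell*, consisting of the vertices close to it in both position and deadline. We then ask what fraction of this cell the route collects.

- If the fraction is large, a random chain of vertices provides checkpoints for the route. A few rounds of such checkpoints account for most of its prize.
- If the fraction is small, spare time would be very profitable. Optimality then forbids many urgent vertices from following long detours. We can therefore afford to sweep the surroundings of each detour, and sweeps can be counted without repetition.

A third algorithm handles routes whose vertices become steadily less urgent.

## 2 Related Work

Probabilistic physical search was introduced in [9], where it was shown to be hard on general graphs and was studied on paths for one or several agents. Our reduction to *Deadline-TSP* is that of [10], with standard prize scaling in place of their lower bound on the probabilities.

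Bansal et al. [1] gave an $O(\log n)$-approximation for *Deadline-TSP*. Friggstad and Swamy [8] obtained a constant ratio in time $n^{O(\log(n\Delta))}$ for integer distances at most $\Delta$. Ren and Salavatipour [12] gave quasi-polynomial approximation schemes for doubling and bounded-treewidth metrics with quasi-polynomially bounded integer distances. In polynomial time, the best published ratio we know is $O(\sqrt{\log n/\log\log n})$, due to Zhao and Xiao [14]. Their algorithm also allows release times, and for that problem they prove the ratio optimal unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. Under the same assumption, our result shows that deadlines alone are strictly easier on undirected graphs.

We use several earlier ideas:

- Polynomial lists of visit times appear in [14] and [3]. We prove the version that we need.
- Cutting a route into legs of geometrically growing regret is due to [8].
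- Recursing on residual prizes, and guessing a prize in place of a time, come from Chekuri and Pál [6]. Rohwedder [13] splits such a recursion into a heavy prefix and a light suffix.
- Local tests against double counting are used in [14].
- Lemma 3 is a volume-growth argument of the kind used in [7]. The marking rule in Lemma 5 adapts local-ratio and streaming methods [2, 4]. The bundles in Lemma 7 follow the idea of representative families [11].

## 3 Preliminaries

We are given an undirected graph with nonnegative rational edge costs, a start site $r$ and a budget $B$. At site $v$ the item costs $c_i$ with probability $p_v(c_i)$, where $c_1<c_2<\cdots$, and is otherwise unavailable. Different sites are independent. The agent can pay $c$ if it has traveled at most $B-c$. *Max-Probability* asks for a walk that maximizes the probability of a purchase.

In the *shared-budget* version, several agents start at given sites and move one at a time. Their total travel replaces the travel of the single agent. An unaffordable price never becomes affordable, so in either version a plan is a fixed sequence of moves.

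**Definition 1.** In *Deadline-TSP* we are given symmetric distances $d$ on $V\cup\{r\}$ obeying the triangle inequality, and a prize and a deadline $D(v)$ for each $v\in V$. A walk from $r$ *serves* $v$ if it reaches $v$ by time $D(v)$. The goal is to maximize the prize of the served vertices.

**Lemma 1.** *Max-Probability and Deadline-TSP reduce, with a constant loss in the ratio, to Deadline-TSP with unit prizes and $O(n^2)$ vertices.*

**Proof.** Following [10], replace each pair $(v,c_i)$ of positive probability by a vertex located at $v$, with deadline $B-c_i$ and prize $-\ln(1-q)$, where
$$q=\frac{p_v(c_i)}{1-\sum_{j<i}p_v(c_j)}.$$
Delete vertices that cannot be reached on time. If a remaining vertex has $q=1$, going there succeeds with certainty. Otherwise a walk of prize $x$ succeeds with probability $1-e^{-x}$. This function is concave and vanishes at zero, so a $\rho$-approximation of the prize is a $\rho$-approximation of the probability. It suffices to compute the prizes within a factor of two.

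The largest prize $\pi_{\max}$ is at most the optimum. Replace a vertex of prize $\pi$ by $\lfloor 2n\pi/\pi_{\max}\rfloor$ copies. Rounding loses at most $\pi_{\max}/2$. ∎

From now on prizes are unit, distances and deadlines are scaled to integers, $n=|V|$, and OPT is the optimum. Logarithms are binary. We assume that $n$ exceeds a suitable constant, since smaller instances can be solved exactly.

A *state* is a pair (vertex, time). For $a=(u,t)$ and $b=(u',t')$, the *regret* from $a$ to $b$ is $t'-t-d(u,u')$. We write $a\preceq b$ if it is nonnegative. A *route* is a $\preceq$-increasing sequence of states, so waiting is allowed. The regret of a route is that between its ends. It is at least the regret of any part of the route.

A vertex $v$ is *safe* for $b=(u',t')$ if $D(v)+d(v,u')\ge t'$. Any route that visits $v$ and ends at $b$ then serves $v$. Define
$$\mathcal B(a,b)=\{v:\ a\preceq(v,D(v)),\ v\text{ is not safe for }b\}.$$
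Every vertex served between $a$ and $b$ is safe for $b$ or lies in $\mathcal B(a,b)$. The deadlines in $\mathcal B(a,b)$ lie in $[t,t')$.

Our only external tool is the $(2+\epsilon)$-approximation for undirected point-to-point orienteering [5], in the following form. Given $a\preceq b$ and $E\subseteq V$, one can find in polynomial time a route from $a$ to $b$ that visits at least a third as many vertices of $E$ as any such route. (Duplicating the vertices of $E$ makes the contribution of the endpoints negligible.)

## 4 Max-Probability

We first fix a well-structured route to compete with. We then solve three special cases and combine them.

### 4.1 Times, levels and cells

**Lemma 2.** *One can compute in polynomial time a set $\mathcal T_0$ of integers such that some route from $(r,0)$ serves at least $\mathrm{OPT}/2$ vertices at times in $\mathcal T_0$.*

**Proof.** Put $D(r)=0$. Let $\mathcal T_0$ consist of all numbers
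$$D(v_0)+\sum_{j=1}^5d(v_{j-1},v_j)+zg,$$
where $v_0,\dots,v_5\in V\cup\{r\}$, the integer $z$ satisfies $|z|\le12n$, and $g\le1+\max D$ is a nonnegative power of two.

Let $r=p_0,p_1,\dots$ be an optimal sequence with arrival times $\tau_i$. We show by induction on $u$ that some route with times in $\mathcal T_0$ serves half of $p_1,\dots,p_u$ and can then reach $p_u$ by time $\tau_u$. The case $u=0$ is trivial.

Call indices $a<b\le u$ *admissible* if $b-a-1\le(u-a)/4$. Choose an admissible pair of maximum regret $R$. Let $l\le a$ be the last index with $D(p_l)-\tau_l\le R$. Set $i_0=l$ and $i_{j+1}=i_j+\lceil(u-i_j)/4\rceil$, so that $u-i_5\le(u-l)/4$. Keep the indices in $(l,i_5]$ outside $(a,b)$. At least $(u-l)/2$ are kept.

For a kept $i\in(i_j,i_{j+1}]$, let $\beta_i$ be $D(p_l)$ plus the length of the walk $p_{i_0},\dots,p_{i_j},p_i$. Each hop is admissible, so $-R\le\tau_i-\beta_i\le5R$.

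Append the kept visits to the route for $l$, advancing those with $i\ge b$ by $R$. Let $g$ be the largest power of two with $n(g-1)\le R$, so $R<2ng$. In order, delay each kept visit and all later ones by less than $g$, making its time congruent to $\beta_i$ modulo $g$. The total delay is at most $R$, so the new times lie in $\mathcal T_0$.

Visits with $i\le a$ remain on time by the choice of $l$. The saving of $R$ keeps the other visits, and the arrival at $p_u$, no later than before. ∎

Fix such a route, listing only its served vertices, as the *reference route* $(p_1,\tau_1),(p_2,\tau_2),\dots$. Add $1/2$ to every deadline, which does not change OPT. Each *slack* $D(p_k)-\tau_k$ is now at least $1/2$. For $\xi\in\{0,\dots,P-1\}$ define
$$\Gamma=n^3,\qquad P=\lceil14\log n\rceil,\qquad L_i=\Gamma^{iP-\xi-2}\quad(i\ge0).$$
Call the intervals $(L_i,\Gamma L_i]$ *gaps*.

**Lemma 3.** *For each $\xi$ one can compute $V'\subseteq V$ in which no distance and no difference of deadlines lies in a gap. For some $\xi$, the set $V'$ contains a set $S$ of at least $\mathrm{OPT}/4$ reference vertices whose slacks and differences of visit times also avoid the gaps.*

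**Proof.** In any metric on at most $n$ points, let $C_x(y)$ be the component of $x$ when points at distance at most $y$ are joined. Keep $x$ if $|C_x(\Gamma L_i)|<2|C_x(L_i/\Gamma)|$ for all $i$. Two kept points within distance $\Gamma L_i$ have the same larger component. Their smaller components each fill more than half of it, and so coincide. Hence their distance is at most $L_i$.

For fixed $x$, the inequality $|C_x(\Gamma^{e+1})|\ge2|C_x(\Gamma^{e-1})|$ holds for at most $2\log n$ integers $e$. A random $\xi$ therefore discards $x$ with probability at most $2\log n/P$.

Apply this to distances and to deadlines to obtain $V'$. For $S$, also apply it to visit times, and discard vertices whose slack lies in a gap. A reference vertex is lost with probability at most $7\log n/P\le1/2$. ∎

We try every $\xi$. For the right one, replace $V$ by $V'$ and restrict the reference route to $S$, leaving the numbers $n$ and OPT unchanged.

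Distance at most $L_i$ is now an equivalence relation, whose classes are the *clusters* of level $i$. Requiring also that deadlines differ by at most $L_i$ gives the *cells* of level $i$. Both families are laminar.

The *level* $\ell(v)\ge1$ of $v\in S$ is the integer for which its slack lies in $(\Gamma L_{\ell(v)-1},L_{\ell(v)}]$. Let $Z(v)$ be the cell of level $\ell(v)$ containing $v$, and define the *sparsity* of $v$ as
$$|Z(v)|\,/\,|Z(v)\cap S|.$$
For $K\subseteq S$, the *top cells* of $K$ are the cells $Z(v)$, $v\in K$, not contained in another such cell of higher level. They are disjoint and cover $K$.

**Lemma 4.** *The vertices of $K$ in a top cell of level $i$ have level at most $i$, and their visit times differ by at most $L_i$. Different top cells have disjoint deadline ranges, and their vertices in $K$ are visited in the order of these ranges.*

**Proof.** The first assertion follows from maximality. The visit times therefore differ by at most $2L_i$, and hence by at most $L_i$.

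Take top cells $Z,Z'$ of levels $i\ge i'$. If their deadlines are within $L_i$, their vertices in $K$ are visited within time $2L_i$ of each other. They then lie in one cluster of level $i$, so $Z'\subseteq Z$ and the cells coincide. Otherwise the deadlines differ by more than $\Gamma L_i$, while the slacks are at most $L_i$. ∎

Let $\mathcal T$ consist of the numbers $\tau+jL_i$ for $0\le j\le3n(n+1)$ and $\tau-(2^j-1)\Gamma L_i$ for $0\le j\le P\log\Gamma$. Here $\tau\in\mathcal T_0$, and $i$ ranges up to the first level with $L_i\ge\max D$. This set has polynomial size. Unless stated otherwise, the algorithms use states with times in $\mathcal T$.

A *window* is the set of vertices with deadlines in a given interval. Suppose a polynomial-time procedure returns a route from $a$ to $b$ for each $a\preceq b$ and each window $U$. Score the route by the number of vertices of $U$ that it serves. A longest-path computation finds the best sequence
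$$(r,0)\preceq a_1\preceq b_1\preceq a_2\preceq\cdots$$
with disjoint, increasing windows. No vertex is counted twice. We call this *composition*.

### 4.2 The case of dense cells

A *stretch* is a consecutive part of a route. It *owns* the vertices at the heads of its edges.

**Lemma 5.** *There is a randomized polynomial-time procedure that, given $a\preceq b$, returns a route from $a$ to $b$ with the following property. Let $U=\mathcal B(a,b)$, and fix any stretch from $a$ to $b$ with times in $\mathcal T$ that serves the distinct vertices it owns. Depending on the random choices, this stretch can be divided into single edges and longer "parts" so that:*

1. *the sets $\mathcal B$ of the parts have expected total size at most $\frac34|U|$;*
2. *the returned route serves $\Omega(x)$ vertices of $U$, where $x$ counts the owned vertices in $U$ that are safe for the end of their own edge or part.*

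**Proof.** *The procedure.* Associate with $z\in U$ the state $z^*=(z,D(z))$. Repeatedly choose a uniformly random remaining vertex, accept it, and remove it together with all vertices whose states are $\preceq$-incomparable with its state. The accepted states, together with $a$ and $b$, form a chain.

Set $f(a)=0$ and process the chain in order. At a state $q'$, initialize $f(q')$ to the preceding value. For each earlier chain state $q$ and each state $e$ with $q\preceq e\preceq q'$, run orienteering from $q$ to $e$ on the unmarked vertices of $U$ that are safe for $e$. Suppose it finds $g$ of them. If $f(q)+g/2>f(q')$, mark them and set $f(q')=f(q)+g$. Backtracking gives a route serving $f(b)$ distinct vertices.

*The division.* For $z\in U$, let $J(z)$ be the interval of edges from the last state of the stretch that precedes $z^*$ to the first state for which $z$ is not safe. It is nonempty. A part has $z$ in its set $\mathcal B$ exactly when it contains $J(z)$. Vertices with disjoint intervals have comparable states.

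Cut the stretch greedily into shortest consecutive *segments* that each contain the interval of an accepted vertex. One incomplete segment may remain at the end. By the greedy rule, every accepted interval contains the last edge of some segment.

Give each edge a weight equal to the number of intervals $J(z)$ that end with it. In a segment of weight $w$, single out its last edge and at most 15 others so that each remaining part has weight at most $w/16$. Each segment yields at most 32 edges and parts.

*Property 1.* Call $z$ *exposed* if it is accepted, or is removed by a vertex whose interval weighs no more than $J(z)$. At any step, each of two remaining incomparable vertices is equally likely to remove the other. Thus at least $|U|/2$ vertices are exposed in expectation.

Suppose $z$ is exposed and $J(z)$ lies in a part of a segment of weight $w$. Then $z$ was removed by an accepted $z'\ne z$. The union $J(z)\cup J(z')$ is an interval of weight at most $w/8$ containing the first or last edge of that segment. So $J(z)$ ends in a prefix or suffix of the segment of weight at most $w/8$. There are at most $w/4$ such vertices per segment, and $|U|/4$ in total. Adding the unexposed vertices proves Property 1.

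*Property 2.* Each update increases $f$ by more than half the number of vertices it marks. Hence at most $2f(b)$ vertices are ever marked.

Choose the best edge or part in each segment, and retain the better of the odd and even segments. This keeps at least $x/64$ of the counted vertices. Each retained segment lies between chain states supplied by its two neighbors, with $a$ or $b$ used where none is supplied. These chain intervals do not overlap. For each of them the procedure ensures $f(q')\ge f(q)+g/2$, where $g$ is at least a third of its counted vertices that are never marked. Summing gives
$$f(b)\ge\tfrac16\bigl(x/64-2f(b)\bigr),$$
so $f(b)\ge x/512$. ∎

**Lemma 6.** *Suppose the top cells of $K\subseteq S$ have total size at most $F|K|$, where $F\ge2$. In polynomial time, with probability at least $3/4$, we can serve $\Omega(|K|/\log F)$ vertices.*

**Proof.** Restrict the reference route to $K$. Each top cell $Z$ gives one stretch, whose first state we repeat so that it owns all of $K\cap Z$. Its set $\mathcal B$ lies in $Z$, by Lemma 4 and the gaps.

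Apply Lemma 5 to these stretches and recursively to their parts, for $h=\lceil\log_{4/3}(8F)\rceil$ rounds with independent randomness. With probability at least $3/4$, the sets $\mathcal B$ of the last parts have total size at most $|K|/2$. Every other vertex of $K$ is either safe for the end of its top stretch, or is counted by Property 2 in some round. Here we use that a vertex owned by a single edge is safe for the end of that edge.

One of these $h+1$ groups has $\Omega(|K|/h)$ vertices. For the first group, compose orienteering routes on safe vertices. For any other group, compose the procedure of Lemma 5, run on all pairs of states with the randomness of that round. The stretches of one round have disjoint deadline windows $[t,t')$. Return the best result. ∎

### 4.3 The case of monotone levels

We next show how to join several orienteering legs without enumerating all their endpoints.

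Fix a route $(p_0,\tau_0),\dots,(p_m,\tau_m)$ with times in $\mathcal T$ that serves the distinct vertices $p_1,\dots,p_{m-1}$. Some indices are designated as *breakpoints*. The algorithm knows neither the route nor the breakpoints. For a stretch $\sigma$ from $i$ to $j$, let $I(\sigma)=\{p_{i+1},\dots,p_{j-1}\}$, and let $\kappa(\sigma)$ count its interior breakpoints.

An *oracle* receives states $a\preceq b$ and a set $Y$, and returns a route from $a$ to $b$. It has *ratio $\rho$ on $\sigma$* if it serves at least $|I(\sigma)\setminus Y|/\rho$ vertices outside $Y$ whenever $a=(p_i,t)$ with $t\le\tau_i$ and $b=(p_j,\tau_j)$. A randomized oracle must do so with probability at least $1/2$. Repeating it and keeping the best route makes failure exponentially unlikely.

**Lemma 7.** *Let $k=\lceil\sqrt{\log n}\rceil$. A polynomial-time oracle of constant ratio $\rho\ge1$ on stretches with $\kappa=0$ yields a randomized polynomial-time oracle of ratio $2(\rho+1)$ on stretches with $\kappa<k$.*

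**Proof.** Let $\sigma_0$ be the queried stretch. We omit the query's excluded vertices from all sets $I(\sigma)$ and all counts, and exclude them in every call. One call to the given oracle covers the case $\kappa(\sigma_0)=0$. Otherwise guess $w=|I(\sigma_0)|\ge1$ and set
$$\beta=\rho+1,\quad H=\lceil\log k\rceil,\quad\Lambda=\lceil20\beta Hk\rceil,$$
$$\gamma=w/\Lambda,\quad\eta=w/\Lambda^2,\quad b_h=(3\Lambda^2)^{H-h},\quad\lambda=\lceil\ln(4H(n+2)^2|\mathcal T|)\rceil.$$
A *target* is a multiple of $\eta$ in $[0,w]$. We alternately define procedures $\mathrm{Search}_h$ and tables of order $h$, starting from an empty table of order zero.

*The table of order $h<H$.* There is an entry for each state $a$, vertex $v$ and target $x$. Consider the times $t'\in\mathcal T$ with $a\preceq(v,t')$ in increasing order. For each, start with $U=\emptyset$ and make up to $b_h$ calls to $\mathrm{Search}_h(a,(v,t'),U)$. If a call serves at least $x$ vertices outside $U$, add $\lceil x\rceil$ of them to $U$. Otherwise the time $t'$ fails.

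Stop at the first time for which all calls succeed, and store their routes as a *bundle*. These routes have disjoint designated sets of $\lceil x\rceil$ served vertices. Also store $b_h\Lambda\lambda$ independent uniform samples, called *landmarks*, from the set $U$ of the last failed time, if this set exists and is nonempty.

*The procedure $\mathrm{Search}_h(a,b,Y)$.* A run starts at $a$ with a stack of two destinations: an arbitrary vertex, followed by the vertex of $b$. Let $F$ denote $Y$ together with the vertices served so far. Each step chooses a target $x$ and one of three actions:

- Call the given oracle, excluding $F$, for every arrival time at the next destination. Follow the earliest-arriving answer that serves at least $x$ vertices outside $F$.
- Follow one route of the bundle in the entry of order $h-1$ for the current state, the next destination and $x$.
- Push one landmark of that entry onto the stack.

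The first two actions pop the stack. Enumerate all runs of at most $8\Lambda$ steps. Among the direct route and the runs that empty the stack by the time of $b$, return one serving the most vertices outside $Y$.

*Guarantee.* Let $\sigma\subseteq\sigma_0$ run from $i$ to $j$, with $1\le\kappa(\sigma)<2^h$. Let $t\le\tau_i$, $t'\ge\tau_j$ and $|Y|\le b_hw$. We claim that $\mathrm{Search}_h((p_i,t),(p_j,t'),Y)$ serves a set $A$ outside $Y$ with
$$\beta|A|\ge|I(\sigma)\setminus Y|-10\beta\gamma h\,\kappa(\sigma).\tag{1}$$

We use induction on $h$ and describe a run that is never later than the fixed route. Its first destination is the median breakpoint, so both halves have $\kappa<2^{h-1}$. Let $\pi$ be the stretch leading to the next destination.

If $\kappa(\pi)=0$, use the given oracle with the largest target $x\le|I(\pi)\setminus F|/\rho$. Otherwise take the largest target satisfying
$$\beta x\le|I(\pi)|-10\beta\gamma(h-1)\kappa(\pi)-3\gamma,$$
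or $x=0$ if there is none. If the entry has a bundle that arrives by the end of $\pi$, use the route whose designated set meets $F\cup I(\sigma)$ least.

If it has no such bundle, then $x>0$ and its last failed time is no earlier than the end of $\pi$. By (1) for $h-1$, the corresponding set $U$ satisfies $|U\cap I(\pi)|>3\gamma$. So more than $\gamma$ elements of $U$ lie in $I(\pi)$ with at least $\lfloor\gamma\rfloor$ elements of $I(\pi)$ on each side. Since $|U|\le b_{h-1}w$, some landmark is such an element, except with probability $e^{-\lambda}$. Push it, splitting $\pi$ in two. A union bound over orders, stretches and start times shows that all the needed landmarks exist with probability at least $3/4$.

Each half is split into at most $(w+1)/(\lfloor\gamma\rfloor+1)\le2\Lambda$ pieces. The run therefore has at most $4\Lambda$ pieces and $8\Lambda$ steps.

If its set $A$ has more than $w$ elements, (1) holds. Otherwise $|F\cup I(\sigma)|\le3b_hw=b_{h-1}\eta$ throughout. Each bundle step then serves at least $x-\eta$ new vertices outside $I(\sigma)$.

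Let $A_1$ and $A_2$ be the vertices first served in oracle steps and in bundle steps, respectively. All splitting vertices are served. Summing over the pieces gives
$$|I(\sigma)\setminus Y|\le|A\cap I(\sigma)|+\rho|A_1|+\beta|A_2\setminus I(\sigma)|+\bigl(10\beta\gamma(h-1)+3\gamma\bigr)\kappa(\sigma)+8\Lambda\beta\eta.$$
The first three terms total at most $\beta|A|$. Since $\Lambda\eta=\gamma$ and $\beta\ge2$, this proves (1). For $h=H$ and $Y=\emptyset$ we obtain $\beta|A|\ge w/2$.

*Running time.* There are polynomially many searches, each with at most $n\bigl(3(\Lambda^2+1)b_1\Lambda\lambda\bigr)^{8\Lambda}$ runs. We have $\Lambda=O(\sqrt{\log n}\log\log n)$, $\log b_1=O((\log\log n)^2)$ and $\lambda^{8\Lambda}\le(8\Lambda)!\,e^\lambda$. This number is therefore polynomial. ∎

**Lemma 8.** *If the levels of $K\subseteq S$ are nondecreasing along the reference route, we can serve $\Omega(|K|)$ vertices in randomized polynomial time.*

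**Proof.** Group the vertices of each level $i$ by the relation that their visit times differ by at most $L_i$. By the gaps, the groups have disjoint, increasing deadline ranges. Composition lets us treat them separately.

In a group of level $i$, every slack exceeds $s=\Gamma L_{i-1}$. Divide the group greedily into maximal consecutive legs $G_0,G_1,\dots$, where $G_j$ has regret at most $2^{\lfloor j/2\rfloor}s$. The group lasts at most $L_i$, so there are $O(P\log\Gamma)=O(\log^2n)$ legs.

Keep the better of the odd and even legs. By maximality, skipping $G_j$ saves more than $2^{\lfloor j/2\rfloor}s$. We may therefore advance each kept $G_j$ by $(2^{\lfloor j/2\rfloor}-1)s$. The new times lie in $\mathcal T$, and every vertex is now safe for all later states of its leg.

Repeat the first and last states, and take the ends of the legs as breakpoints. Orienteering on safe vertices is an oracle of ratio 3 on stretches with $\kappa=0$. Apply Lemma 7, retain only every $k$-th breakpoint, and repeat. After five applications no breakpoints remain. Query the resulting oracle with $Y$ equal to the complement of the group's window. ∎

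### 4.4 The case of sparse cells

Fix an integer $N$ with $\log^6n\le N\le n$. Let $K_0\subseteq S$ consist of vertices of sparsity in $[N,N^2)$, and suppose that $|K_0|\ge\mathrm{OPT}/\log n$. We will serve $\Omega(|K_0|)$ vertices.

Choose a maximal collection of disjoint pairs $(v,u)$ in $K_0$ such that $v$ precedes $u$ and $\ell(v)>\ell(u)$. The unpaired vertices have nondecreasing levels. If they form half of $K_0$, Lemma 8 applies. Otherwise let $K$ consist of the first members of the pairs, so $|K|\ge|K_0|/4$.

A *detour of level $i\ge1$* is an interval of the reference route with regret at least $\Gamma L_{i-1}/2$. It *threatens* the later vertices of $K$ that have level at most $i$.

**Lemma 9.** *Any family of disjoint detours threatens at most $2\,\mathrm{OPT}/N$ vertices.*

**Proof.** Retain only the detours whose level exceeds that of all earlier ones. Call them $W_1,W_2,\dots$, with levels $i_1<i_2<\cdots$. Assign the partner $u$ of each threatened vertex to the last $W_j$ ending before $u$. Then $\ell(u)<i_j$. Choose a parity of $j$ that receives at least half of the partners, and let $A$ be the set of these partners.

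Shortcut the detours of that parity. After $W_j$ we are at least $\Gamma L_{i_j-1}/2$ ahead of schedule. At each $u$ assigned to $W_j$, tour $Z(u)$ and return to $u$. These tours precede $W_{j+2}$ and together cost at most $n(n+1)L_{i_j-1}$. Every deadline in $Z(u)$ is at least the reference time of $u$ minus $L_{i_j-1}$. Hence the new route serves all of $\bigcup_{u\in A}Z(u)$.

The maximal cells in this union are disjoint, and each has at least $N$ times as many vertices as it shares with $S$. Thus $N|A|\le\mathrm{OPT}$. ∎

**Intervals and samples.** Order $V$ by a depth-first traversal of the tree of cells, visiting a largest child first. Every cell is then an interval. A *standard interval* has the form $[x2^j,y2^j)$ with integers $x,y$ and $0<y-x\le N^5$. Each vertex lies in $N^{O(1)}$ standard intervals. Every interval $J$ contains a standard interval that misses at most $4|J|/N^5$ of its elements.

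Put $Q=\lceil\sqrt N\rceil$ and $h=\lceil2Q\ln n\rceil+1$. For each standard interval $I$ and each $j\le h$, draw a list $R_j(I)$ of $N^6$ independent uniform elements of $I$.

**Decomposing the reference route.** The following recursion is used only in the analysis. It works from left to right with a global variable $\delta$, initially zero. Its input is a level $i$ and a nonempty subsequence $W$ of $K$ whose visit times differ by at most $L_i$. We apply it to $K\cap Z$ for each top cell $Z$ in turn, at the level of $Z$.

If $i>\delta$ and $W$ has regret below $\Gamma L_{i-1}/2$, divide $W$ into maximal groups whose visit times differ by at most $L_{i-1}$. Recurse on each at level $i-1$.

Otherwise $W$ is a *block*. Discard its vertices of level at most $\delta$. Call those of level above $\max(\delta,i)$ *swept*, and the rest *inner*. If $i>\delta$, the block spans a detour of level $i$, and we call it a *box*. We process its inner vertices, if any, as follows, and then set $\delta=i$.

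1. The inner vertices lie in one cell of level $i$. Let $J$ be the smallest interval containing them, and choose a standard $I\subseteq J$ as above. Discard those outside $I$. Let $M$ be the number left, and discard them all if $M<|J|/N^4$.
2. Otherwise let $t$ be the nesting depth of the box, starting from 1, and put $R=R_{h+1-t}(I)$. Choose a *start vertex* in $R$ among the first $\lceil M/N\rceil$ remaining vertices. Discard those before it, leaving $M'$.
3. Choose a *cut vertex* in $R$ such that the suffix beginning there has between $M'/(2Q)$ and $\lceil M'/Q\rceil$ vertices. Recurse at level $i$ on the prefix, if nonempty, and then on the suffix.

A prefix or suffix is a single vertex or has at most $(1-1/(2Q))M'$ vertices. A single vertex produces no box. Thus the nesting depth is at most $h$.

**Lemma 10.** *With probability $1-o(1)$ all start and cut vertices exist. The intervals $J$ of all boxes have total size $O(hN^2\log n)\cdot\mathrm{OPT}$, and at least $|K|/2$ vertices are swept.*

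**Proof.** Take two boxes at the same depth that have inner vertices, with cells $Z$ and $Z'$ in time order. The later box has higher level. Its inner vertices have levels above that of $Z$, so their deadlines place them outside $Z$.

Consequently no list $R$ is used twice. Steps 2 and 3 each allow at least $M/N\ge|I|/N^5$ choices. A fresh list misses all of them with probability at most $e^{-N}$. There are at most $nh$ boxes, which proves the first claim.

If the intervals $J$ of the two boxes intersect, then $Z\subset Z'$ and $Z$ is not an initial segment of $Z'$. Since largest children come first, $|Z|\le|Z'|/2$. So each vertex lies in at most $1+\log n$ intervals $J$ of a given depth. All of them lie in top cells, whose total size is at most $N^2\mathrm{OPT}$. This proves the second claim.

A vertex discarded because its level is at most $\delta$ is threatened by a box. Boxes of equal depth are disjoint, so Lemma 9 bounds this loss by $2h\,\mathrm{OPT}/N$. Steps 1 and 2 lose $O(|J|/N^4+M/N)$ vertices per box. The total loss is $O(h\,\mathrm{OPT}/N)=O(\mathrm{OPT}/\log^2n)$, which is less than $|K|/2$. ∎

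**Thin routes.** An *item* is a route together with a set of served vertices credited to it. We truncate it at its last credited visit. Given an allowed set $U$ and a library of items, we define *thin routes of level $i$* between states $a\preceq b$ in one cluster $X$ of level $i$. There are two kinds.

- A *sweep* optionally follows one item, then tours $X$ in a fixed order and reaches $b$ on time. The item must credit only vertices of $X\cap U$ whose deadlines precede the time of $b$. The *payload* of the sweep consists of the vertices of $X\cap U$ whose deadlines are at least the time of $b$.
- If $i\ge1$ and the regret from $a$ to $b$ is below $\Gamma L_{i-1}$, we may concatenate thin routes of level $i-1$ within $X$. Consecutive ones must lie in different clusters.

Leaving a cluster of level $i-1$ and returning to it costs regret at least $(2\Gamma-1)L_{i-1}$. Hence the sweeps of a thin route use disjoint clusters, and its item credits and payloads are all disjoint.

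The *value* of a thin route is the number of its item credits plus **half** the size of its total payload. Maximum values can be computed level by level with longest-path computations. Write $\mathrm{Thin}(a,b)$ for the best thin route of any level that fits between $a$ and $b$, allowing direct travel with value zero.

**The algorithm.** $\mathrm{Library}(U,g)$ is empty if $g=0$ or $U=\emptyset$. Otherwise it is built in rounds $j=1,\dots,h$. Each round treats every standard interval $I$ meeting $U$, using as *targets* the multiples of $|I|/N^5$ in $[0,|I|]$.

A *trial* from a state $a$ does the following for each $v\in R_j(I)$ and each target $y$.

1. Find the earliest $t$, if any, for which $\mathrm{Thin}(a,(v,t))$ has value at least $y$. Use the items of earlier rounds and the allowed set $U\cap I$. Let $\Pi$ be the payload of this route.
2. Compute $\mathrm{Library}((U\cap I)\setminus\Pi,\ g-1)$. With this library and allowed set, append the best thin route that can follow $(v,t)$.

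The result is an item credited with all item credits and payloads of both routes. These sets are disjoint, because $\Pi$ is excluded and the first route's item credits expire before $t$. The trial returns its best item.

For each $u\in R_j(I)$ and each target $y'$, run a binary search over $s\in\mathcal T$. Move to later times when the trial from $(u,s)$ earns at least $y'$ credits, and to earlier times otherwise. Store every item found. We do not need trials to be monotone: if all trials with $s\le s^*$ succeed, the search finds a success at some $s\ge s^*$.

**Lemma 11.** *In randomized polynomial time we can serve $\Omega(|K_0|)$ vertices.*

**Proof.** *The decomposition yields thin routes.* Schedule $p_k$ at time $\tau_k+3nkL_\delta$, using the current value of $\delta$. Consider a block of level $i$ from $p_f$ to $p_l$, and let $\delta'=\max(\delta,i)$. Assign it a sweep from time
$$\tau_f+3nfL_\delta\quad\text{to time}\quad\tau_l+3n(l+1)L_{\delta'}.$$
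These times lie in $\mathcal T$, and successive sweeps can be connected.

The swept vertices have slack above $\Gamma L_{\delta'}$, so those that are allowed belong to the payload. All deadlines in the interval $I$ of a box are at most $\tau_l+2L_i$, and the tour takes at most $(n+1)L_i$. So the sweep is feasible without an item. It is also feasible with any item that credits a nonempty subset of $I$ and leaves the start vertex no earlier than scheduled.

Now take a group of level $i$ that is not a block. Throughout it $\delta<i$, so its scheduled regret is below
$$\bigl(\Gamma/2+3n(n+1)\bigr)L_{i-1}\le\Gamma L_{i-1}.$$
Its consecutive subgroups are more than $\Gamma L_{i-1}$ apart in time. They lie in different clusters, since otherwise its original regret would exceed $\Gamma L_{i-1}/2$. Thus it gives a thin route of the second kind.

*The library contains good items.* For a box $W$ reaching Step 2, let $S_W$ be the set of its inner vertices that are eventually swept. Let $e_W$ be the sum of $2|I|/N^5$ over $W$ and its descendants. Suppose $M\le Q^g$ and $g\ge1$. We claim that for every $U$, after round $h+1-t$, $\mathrm{Library}(U,g)$ has an item usable in the sweep of $W$ with at least
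$$\tfrac12|S_W\cap U|-e_W\tag{2}$$
credits, all in $U\cap I$. Nothing is needed when (2) is nonpositive.

We use induction from the deepest boxes. Split $S_W$ into its prefix $S_1$ and suffix $S_2$, and let $e_1,e_2$ be their error sums. Consider a trial from the start vertex at any time no later than its scheduled time.

By induction, a thin route of value at least $|S_1\cap U|/2-e_1$ reaches the cut vertex on schedule. Round this value down to a target, using zero if it is negative. With that target, the first route of the trial arrives no later, and its full credit is at least
$$\tfrac12|S_1\cap U|-e_1-|I|/N^5+\tfrac12|\Pi|.$$
The suffix has at most $Q^{g-1}$ vertices, and contains no box if $g=1$. So the second route earns at least
$$\tfrac12|(S_2\cap U)\setminus\Pi|-e_2.$$
The surplus $|\Pi|/2$ pays for excluding $\Pi$. Rounding the total down to a target and applying the binary search proves (2).

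Finally take $g=\lceil\log_Qn\rceil$, and compose the routes $\mathrm{Thin}(a,b)$ obtained from $\mathrm{Library}(U,g)$ for all windows $U$. By Lemmas 4 and 10, the result serves at least
$$|K|/4-O(h\log n/N^3)\cdot\mathrm{OPT}=\Omega(|K_0|)$$
vertices.

*Running time.* Apart from recursion, a call takes polynomial time. The allowed sets of its recursive calls have total size at most $N^{O(1)}\log|\mathcal T|\cdot|U|$. The number of nonempty calls is therefore at most $n\bigl(N^{O(1)}\log|\mathcal T|\bigr)^g$. Here $g=O(\log n/\log N)=O(\log n/\log\log n)$, and $(\log|\mathcal T|)^g\le g!\,|\mathcal T|^{O(1)}$. The total is polynomial, with an exponent independent of $N$. ∎

### 4.5 General Case

**Theorem 1.** *Deadline-TSP and Max-Probability on undirected graphs, with arbitrary nonnegative rational data, have randomized polynomial-time $O(\log\log n)$-approximation algorithms.*

**Proof.** Let $N_0=\lceil\log^6n\rceil$ and $N_{j+1}=N_j^2$. Suppose first that at least half of $S$ has sparsity below $N_0$. The top cells of these vertices have total size at most $N_0|S|$. Lemma 6 with $F=2N_0$ then serves $\Omega(\mathrm{OPT}/\log\log n)$ vertices.

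Otherwise, since sparsity is at most $n$, one of $O(\log\log n)$ ranges $[N_j,N_j^2)$ contains $\Omega(\mathrm{OPT}/\log\log n)$ vertices of $S$. Lemma 11 serves a constant fraction of that number.

Run the algorithms of Lemmas 6, 8 and 11 for all $\xi$ and all $N_j\le n$, and return the best route. None of them needs to know the reference route. The guarantee holds with constant probability, which repetition amplifies. Lemma 1 completes the proof. ∎

## 5 Agents with a Shared Budget

With several agents, a deadline applies to the total distance traveled by the team, which we call the *clock*. We show that, up to constant factors, the team behaves like one agent.

**Theorem 2.** *Max-Probability on undirected graphs, for any number of agents with given start sites and a shared budget, has a randomized polynomial-time $O(\log\log n)$-approximation algorithm.*

**Proof.** Lemma 1 applies with time read from the clock. Merge all start sites into one root, and consider the single-agent instance on the merged graph. We convert solutions in both directions at a constant loss, after which Theorem 1 applies.

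*From one agent to the team.* Divide a walk into excursions at its visits to the root. Each excursion is a walk in the original graph from some start site. Retain each independently with probability $1/4$. The agent at that site follows a retained excursion and then retraces it.

By Markov's inequality, with probability at least $1/2$ the retained earlier excursions have at most half the length of all earlier excursions. So each served vertex is still served with probability at least $1/8$. We repeat and keep the best plan.

*From the team to one agent.* When $v$ is first served, let $o(v)$ be the distance traveled by the agent serving it, and $e(v)$ the distance traveled by the others. Retain each agent with probability $1/64$. With probability at least $1/128$, the agent of $v$ is retained and $e(v)$ falls to at most $1/32$ of its value. Hence some plan serves a constant fraction of the optimum with
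$$D(v)\ge o(v)+32e(v).$$
Call such a vertex *leading* if $o(v)>3e(v)$.

A vertex that is not leading is served at a clock value $t\le4e(v)$, so $D(v)\ge8t$. A single agent first visits the vertices at distance zero. Then, for $j=0,1,\dots$, it traverses out and back the moves of every agent completed by clock $2^j$. Round $j$ costs at most $2^{j+1}$, so it reaches each such $v$ by time $8t$.

List the leading vertices in order, and divide them into maximal phases served by one agent. Let $u_j$ end phase $j$. Consecutive phases have different agents, so
$$o(u_{j+1})>3e(u_{j+1})\ge3o(u_j).$$
For each phase, a single agent follows the relevant walk from the root to $u_j$ and returns. It reaches a vertex $v$ of phase $j$ by time
$$o(v)+2\sum_{i<j}o(u_i)\le o(v)+3e(v)\le D(v).$$
One of these two walks serves at least half of the vertices under consideration. ∎

## 6 Conclusions and Future Work

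We gave randomized polynomial-time $O(\log\log n)$-approximations for undirected *Deadline-TSP*, and for *Max-Probability* with one agent or with a team sharing a budget. The algorithms respect deadlines and budgets exactly. Their running times have large exponents, and we make no claim about practical use.

Whether a constant ratio is possible in polynomial time for arbitrary lengths remains open. Our analysis loses a nonconstant factor in only two places: it uses one round in Lemma 6, and one sparsity range in Theorem 1. A constant ratio would follow from collecting these contributions simultaneously. It would also be interesting to remove the randomization and to treat directed graphs, where our sweeps and clusters have no immediate counterpart.

## References

[1] N. Bansal, A. Blum, S. Chawla and A. Meyerson. Approximation algorithms for Deadline-TSP and vehicle routing with time-windows. *STOC*, 2004.

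[2] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor and B. Schieber. A unified approach to approximating resource allocation and scheduling. *Journal of the ACM* 48(5), 2001.

[3] A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

[4] A. Chakrabarti and S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. *Mathematical Programming* 154, 2015.

[5] C. Chekuri, N. Korula and M. Pál. Improved algorithms for orienteering and related problems. *ACM Transactions on Algorithms* 8(3), 2012.

[6] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. *FOCS*, 2005.

[7] J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *STOC*, 2003.

[8] Z. Friggstad and C. Swamy. Constant-factor approximation to Deadline TSP and related problems in (almost) quasi-polytime. *ICALP*, 2021.

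[9] N. Hazon, Y. Aumann, S. Kraus and D. Sarne. Physical search problems with probabilistic knowledge. *Artificial Intelligence* 196, 2013.

[10] N. Hazon, M. Gonen and M. Kleb. Approximation and heuristic algorithms for probabilistic physical search on general graphs. arXiv:1509.08088, 2015.

[11] B. Monien. How to find long paths efficiently. *Annals of Discrete Mathematics* 25, 1985.

[12] K. Ren and M. R. Salavatipour. Approximation schemes for orienteering and Deadline TSP in doubling metrics. *APPROX*, 2025.

[13] L. Rohwedder. Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212, 2026.

[14] J. Zhao and M. Xiao. Directed $k$-tour, $k$-stroll, and orienteering: constant-factor approximations and the effect of time windows. arXiv:2612.20885, 2026.
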